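# When Separation Is Not Calibration: The Coverage of Quantile Regression Above the Interpolation Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

When the training feature matrix has full row rank, ridge-penalized quantile fits at two levels coincide up to an explicit penalty boundary and differ above it. We determine what can be guaranteed about their coverage above the boundary, for independent and identically distributed data, features fixed before sampling, and an unpenalized intercept. Suppose that the features have norm at most $\kappa$ and that the response has conditional density at most $L$. The coverage at the summed-loss penalty $\lambda$ is then confined to a closed-form band that depends only on the level and on $\omega=L\kappa^2/\lambda$. This holds up to $O(n^{-1/2})$ on average over the training sample and, for fixed $\omega$, up to $o_{\mathbb P}(1)$ conditionally on it. Every point of the band can be approached at a penalty that exceeds the boundary by an arbitrary factor. For finitely many levels in $[\omega,1-\omega]$, so can every combination of points in their bands.

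When $\kappa$ may be large, almost no structure remains, even if the response is independent of the features. For Gaussian or uniform noise, the coverage can approximate any continuous function of the penalty and the level on a compact rectangle, subject only to the reflection symmetry of the noise. For exponential noise there is no constraint. In particular, the fitted 10th and 90th percentiles can have coverage near $0.9$ and $0.1$, respectively, throughout any prescribed compact range of penalties.

## 1 Introduction

A fitted conditional quantile at level $\tau$ should exceed a new response with probability close to $\tau$. Quantile regression has this property on the training sample, apart from the observations that it fits exactly (Koenker & Bassett, 1978; Takeuchi et al., 2006). With many features, those observations can be most of the sample. The familiar consequence is a bias of the coverage toward one half, which Bai et al. (2021) quantify in Gaussian linear models.

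Anonymous (2026) shows that a ridge penalty does not immediately remove the problem. Up to a boundary computed by one linear solve, the fit is the minimum-norm interpolant and the level is called extinct. Two levels share a fit only if both are extinct. In the Gaussian simulations of that paper, coverage leaves one half at the boundary and then moves toward the nominal level. In its experiments with learned features, the move comes much later. The paper bounds the calibration error of correctly specified models at penalties of order $\sqrt n$, and it leaves open how a penalty above the boundary should be chosen for calibration.

We ask how much can be added to the statement that the levels are distinct above the boundary. Must they be correctly ordered? Must coverage improve as the penalty grows? Does some multiple of the boundary ensure calibration? All three answers are negative. We also find the penalty that does ensure calibration, with its exact worst-case constant.

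There are three main results. First, for features of norm at most $\kappa$ and conditional densities at most $L$, we confine the coverage to an explicit band determined by $\tau$ and $\omega=L\kappa^2/\lambda$. For small $\omega$ the band is
$$\tau-\tfrac12\omega\tau^2\le C\le\tau+\tfrac12\omega(1-\tau)^2 .$$
The bound is dimension-free and allows misspecification. It has an explicit remainder for the mean coverage, and it holds asymptotically for the coverage given the training sample.

Second, the band cannot be narrowed, however far the penalty lies above the boundary. For finitely many levels in $[\omega,1-\omega]$, the product of the bands is exactly the set of coverage vectors that can be approached.

Third, we characterize coverage as a joint function of the penalty and the level when the response is symmetric pure noise and the feature bound is unrestricted. Under mild conditions on the noise, a continuous surface $c$ can be approached if and only if $c(\lambda,\tau)+c(\lambda,1-\tau)=1$.

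Several tools come from earlier work. Bounds on leave-one-out errors through dual variables go back to Jaakkola & Haussler (1999) and, with an intercept, to Vapnik & Chapelle (2000). Gibbs et al. (2025b) relate the duals of quantile regression to leave-one-out coverage. Gibbs et al. (2025a) combine a density bound with algorithmic stability (Bousquet & Elisseeff, 2002) to control interpolation by kernel quantile fits. A mean error of order $\omega$ is therefore to be expected. What we add is the exact band at every $\omega$, its validity given the training sample, and the converses.

Our constructions use the known principle that nearly orthogonal nuisance features replace a loss by its Moreau envelope (Zhou et al., 2022), and that unequal nuisance norms reweight the observations (Shamir, 2022). Chen et al. (2021) design linear models whose risk rises and falls in a prescribed pattern as the dimension grows. Our third result is in that spirit, but it prescribes the values of a coverage surface.

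Section 2 states the band and its sharpness. Section 3 treats pure noise. Section 4 describes the designs behind the lower bounds and gives a Gaussian-kernel example. Section 5 discusses limitations, and Appendix A contains the proofs.

## 2 Coverage above the boundary: the band and its sharpness

A *model* consists of a distribution of $(Z,Y)$ and a feature map $\psi$, fixed before sampling, with values in a Euclidean or separable Hilbert space. Given independent copies $(Z_i,y_i)_{i\le n}$, put $x_i=\psi(Z_i)$. A *fit* is a minimizer $(\widehat\alpha,\widehat\beta)$ of
$$\sum_{i=1}^n\rho_\tau(y_i-\alpha-\langle x_i,\beta\rangle)+\frac\lambda2\|\beta\|^2,\qquad \rho_\tau(r)=r\{\tau-\mathbf 1(r<0)\}.\tag{1}$$
If the intercept is not unique, any measurable selection may be used. The coverage is
$$C(\lambda,\tau)=\mathbb P_*\{Y_*\le\widehat\alpha+\langle\psi(Z_*),\widehat\beta\rangle\},$$
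where $\mathbb P_*$ averages over a new observation given the training sample. We write $u^+$ and $u^-$ for positive and negative parts.

When the training feature matrix $X$ has rank $n$, let $Q=(XX^\top)^{-1}$ and $a_c=Q(y-\alpha_Q\mathbf 1_n)$, with $\alpha_Q$ chosen so that $\mathbf 1_n^\top a_c=0$. The extinction boundary is
$$\bar\lambda_c(\tau)=\sup\{\lambda:\lambda a_c\in[\tau-1,\tau]^n\}.$$
The fit is the minimum-norm interpolating pair exactly when $\lambda\le\bar\lambda_c(\tau)$ (Anonymous, 2026, Corollary 27).

Let $\mathcal P(\kappa,L)$ be the class of models in which $\|\psi(Z)\|\le\kappa$ and $Y$ has a conditional density bounded by $L$. Put $\omega=L\kappa^2/\lambda$ and define
$$C_+(\omega,\tau)=\begin{cases}\tau+\omega(1-\tau)^2/2,&\omega\le 2\tau/(1-\tau^2),\\[2pt] \sqrt{\omega^2\tau^2+2\omega\tau}-\omega\tau,&\text{otherwise},\end{cases}\qquad C_-(\omega,\tau)=1-C_+(\omega,1-\tau).$$

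**Theorem 1.** *Fix $\kappa,L,\lambda>0$ and $\tau\in(0,1)$, and write $C_\pm=C_\pm(\omega,\tau)$.*

*(i) For every $n$ and every model in $\mathcal P(\kappa,L)$,*
$$C_--\frac{\sqrt{8/n}}{1-\tau}\le\mathbb E\,C(\lambda,\tau)\le C_++\frac{\sqrt{8/n}}{\tau},$$
*and*
$$-\frac{\omega\tau^2}2-\sqrt{8/n}\le\mathbb E\,C(\lambda,\tau)-\tau\le\frac{\omega(1-\tau)^2}2+\sqrt{8/n}.$$

*(ii) For every $\epsilon>0$, as $n\to\infty$,*
$$\sup_{\mathcal P(\kappa,L)}\mathbb P\{C(\lambda,\tau)\notin[C_--\epsilon,\,C_++\epsilon]\}\longrightarrow0 .$$

The theorem needs no rank or moment condition, and it covers kernel quantile regression with $k(z,z)\le\kappa^2$. Part (ii) concerns a regime in which uniform stability does not vanish: at fixed $\lambda$, one observation can move a prediction by an amount of order $\kappa^2/\lambda$, whatever the sample size.

To state the converses, let $\Theta$ be a compact set of pairs $(\lambda,\tau)$. Call $c:\Theta\to[0,1]$ *attainable* in a class of models if, for every $\epsilon>0$, the class contains a sequence of models indexed by $n$ with two properties:

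- The features are bounded uniformly in $n$, and $X$ has rank $n$ almost surely.
- With probability tending to one, every fit at every $(\lambda,\tau)\in\Theta$ satisfies
$$|C(\lambda,\tau)-c(\lambda,\tau)|\le\epsilon\qquad\text{and}\qquad\bar\lambda_c(\tau)\le\epsilon\lambda .$$

The last inequality requires the prescribed behavior to occur arbitrarily far above the boundary.

**Theorem 2.** *Fix $\kappa,L,\lambda>0$.*

*(i) At a single level $\tau$, a number $c$ is attainable in $\mathcal P(\kappa,L)$ if and only if $C_-(\omega,\tau)\le c\le C_+(\omega,\tau)$. The attaining models may be chosen with $Y$ independent of $Z$.*

*(ii) At levels $\tau_1<\dots<\tau_K$ in $[\omega,1-\omega]$, a vector $(c_1,\dots,c_K)$ is attainable in $\mathcal P(\kappa,L)$ if and only if*
$$\tau_k-\tfrac12\omega\tau_k^2\le c_k\le\tau_k+\tfrac12\omega(1-\tau_k)^2\qquad(k\le K).$$

At the level $0.1$, the band is $[0.0995,0.1405]$ for $\omega=0.1$ and $[0.0875,0.5]$ for $\omega=2.5$. By part (ii), two levels $\tau<\tau'$ in $[\omega,1-\omega]$ admit strictly reversed coverages exactly when $\tau'-\tau<\omega\{(1-\tau)^2+\tau'^2\}/2$. The two theorems also give a worst-case answer to the question of penalty choice.

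**Corollary 1.** *For $\epsilon>0$, put*
$$\lambda_\epsilon=\frac{L\kappa^2\max(\tau,1-\tau)^2}{2\epsilon}.$$
*Every $\lambda\ge\lambda_\epsilon$ gives $|\mathbb E\,C(\lambda,\tau)-\tau|\le\epsilon+\sqrt{8/n}$ throughout $\mathcal P(\kappa,L)$. If $\epsilon\le\min(\tau,1-\tau)/3$, then at every fixed $\lambda<\lambda_\epsilon$ some $c$ with $|c-\tau|>\epsilon$ is attainable.*

At penalties of order $\sqrt n$, the mean coverage error is thus $O(n^{-1/2})$. Theorem 6 of Anonymous (2026) gives order $n^{-1/4}$ there under correct specification. That bound concerns the coverage given the training sample, with all coefficients penalized, so neither statement contains the other.

## 3 Arbitrary coverage under pure noise

As $\omega\to\infty$, the band expands to $(0,1)$. One might still expect the coverage to be ordered in $\tau$, or to lie between one half and $\tau$, in a well-behaved model. We test this in the most favorable case, where $Y$ is independent of $Z$ and the intercept alone represents every conditional quantile.

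Let $F$ be a distribution with a bounded density, finite variance, mean $\mu$, and an interval as its support. Its *halves* are the distribution of $Y-\mu$ given $Y>\mu$ and that of $\mu-Y$ given $Y<\mu$. Let $\mathcal N(F)$ be the class of models in which $Y\sim F$ is independent of $Z$. Fix any rectangle
$$\Theta=[\lambda_L,\lambda_U]\times[\tau_L,1-\tau_L],\qquad 0<\lambda_L\le\lambda_U<\infty,\quad 0<\tau_L<1/2 .$$

**Theorem 3.** *Let $c:\Theta\to(0,1)$ be continuous.*

*(i) If $F$ is symmetric, then $c$ is attainable in $\mathcal N(F)$ if and only if $c(\lambda,\tau)+c(\lambda,1-\tau)=1$ on $\Theta$.*

*(ii) If the halves of $F$ are not rescalings of one another, then $c$ is attainable in $\mathcal N(F)$.*

Part (i) covers the Gaussian and uniform noise used in the main theorems of Anonymous (2026). Part (ii) covers, for example, exponential noise.

The choice $c=1/2$ keeps the fits as poorly calibrated as extinct ones over an arbitrarily long range of penalties. The choice $c=1-\tau$ exchanges the lower and upper quantiles. Other choices alternate between calibrated and reversed coverage any prescribed number of times as the penalty grows. In each case one sequence of feature maps serves all penalties and levels in $\Theta$. Its norm bound depends on $c$ and on the tolerance, and Theorem 1 forces that bound to be large when the prescribed error is large.

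## 4 Mixture designs and the Gaussian kernel

A *mixture* is a finite list of components $(\pi_j,w_j,s_j,F_j)$. Here $\pi_j>0$ is a weight, $w_j\in\mathbb R^d$ is a location, $s_j>0$ is a nuisance size, and $F_j$ is a response distribution with a bounded density and finite variance $V_j$. The locations must affinely span $\mathbb R^d$, and $d=0$ is allowed. Weights are normalized to sum to one whenever they are used as probabilities.

To sample, draw a component $j$. Then draw $Y\sim F_j$ and, independently, $\xi$ uniform on the unit sphere of $\mathbb R^p$, with $p\ge n$. The feature vector is $(w_j,\sqrt{s_j}\,\xi)$, and we write $\beta=(b,v)$ accordingly. Define
$$e_s(r)=\min_u\Big\{\rho_\tau(r-u)+\frac{\lambda u^2}{2s}\Big\},\qquad \mathcal L(\alpha,b)=\sum_j\pi_j\,\mathbb E_{F_j}e_{s_j}(Y-\alpha-w_j^\top b),$$
with the dependence on $(\lambda,\tau)$ suppressed.

**Proposition 1.** *Fix a mixture and a compact $\Theta\subset(0,\infty)\times(0,1)$, and let $n\to\infty$ with $n/p\to0$.*

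*(i) Let $U$ be an open subset of $\Theta\times\mathbb R^{d+1}$ that contains $(\lambda,\tau,\alpha,b)$ whenever $(\alpha,b)$ minimizes $\mathcal L$. With probability tending to one, $U$ contains $(\lambda,\tau,\widehat\alpha,\widehat b)$ for all fits on $\Theta$.*

*(ii) Uniformly over these fits, $C(\lambda,\tau)-\sum_j\pi_jF_j(\widehat\alpha+w_j^\top\widehat b)\to0$ in probability.*

*(iii) $\sup_\tau\bar\lambda_c(\tau)\le2\,\mathbb E|Y|\big/\sum_j(\pi_jV_j/s_j)+o_{\mathbb P}(1)$.*

Three components illustrate the mechanism. Let the noise be symmetric about zero, with quantiles $q_\tau$.

- A rare component at location $0$ has a large nuisance size. Its envelope is nearly quadratic, so it holds $\alpha$ near the mean, zero.
- A rare component at location $1$ has a small nuisance size, and it holds $\alpha+b$ near $q_\tau$.
- Almost all observations come from location $-1$, with a nuisance size so large that they barely affect $(\alpha,b)$.

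The prediction for the majority is $\alpha-b\approx-q_\tau=q_{1-\tau}$. The proof of Theorem 3 shows that rare components can also carry out nonlinear operations on such predictions.

Crossing by this mechanism occurs with a standard kernel, and without any tuning of the mixture weights.

**Proposition 2.** *Let $Z$ be uniform on one of three centered spheres in $\mathbb R^p$, with fixed radii $0<\varrho_1<\varrho_2<\varrho_3$ and any fixed positive probabilities. Let $Y\sim\mathrm{Unif}[-1,1]$ be independent of $Z$, and use the kernel $\exp(-\|z-z'\|^2/2)$. Fix $\tau<1/2$ and a penalty with*
$$\tau(1-e^{-\varrho_1^2})<\lambda\le\tau(1-e^{-\varrho_2^2}).$$
*There is $\delta>0$ such that, as $n\to\infty$ with $n^2/p\to0$, the following holds with probability tending to one. At a new point of the outer sphere, the fitted $\tau$-quantile exceeds $\delta$ and the fitted $(1-\tau)$-quantile is below $-\delta$.*

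The outer sphere may carry almost all of the probability. The nominal prediction interval is then empty at almost all test points.

## 5 Discussion

The extinction boundary decides exactly whether two fits are equal. Theorem 2 shows that, in the worst case over $\mathcal P(\kappa,L)$, the distance above it adds nothing to what $L\kappa^2/\lambda$ says about coverage. Theorem 3 shows that a steady passage from one half to the nominal level is a property of particular designs. It does not follow from the penalty, from correct specification, or from symmetric noise.

Some questions remain. Theorem 1(ii) comes without a rate, and Corollary 1 requires a known density bound. Theorem 1 applies to learned features only if they are learned on separate data. The joint converse in Theorem 2(ii) uses misspecified models and requires $\omega\le\min(\tau_1,1-\tau_K)$; we do not determine the joint region for larger $\omega$. The designs in Theorem 3 have widely separated scales, and we do not claim that they are typical. They are consistent with the validation guarantees of Anonymous (2026), whose grids include penalties that grow with $n$.

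## A Proofs

Sections A.1–A.3 prove the band, and Sections A.4–A.7 give the constructions.

### A.1 Normalization and two lemmas

Replacing $\psi$ by $\psi/\kappa$ and $Y$ by $\lambda Y/\kappa^2$ reduces Theorem 1 to $\kappa=\lambda=1$ and $L=\omega$. We use this normalization through Section A.3. The reflection $(Y,\tau)\mapsto(-Y,1-\tau)$ turns $C$ into $1-C$, so only the upper bounds need proof. Define
$$\Psi(r)=\begin{cases}\tau,&r\ge0,\\ \max(r,\tau-1),&r<0,\end{cases}\qquad \Phi(c)=\int_0^{1-\tau}(c-\omega t)^+dt-\tau(1-c).$$
The slope of $\Phi$ lies in $[\tau,1]$. Evaluating the integral separately for $c\ge\omega(1-\tau)$ and $c<\omega(1-\tau)$ shows that the root of $\Phi$ is $C_+$. Dropping the positive part gives
$$\Phi(c)\ge c-\tau-\omega(1-\tau)^2/2.\tag{2}$$

**Lemma 1.** *If $R$ has a density bounded by $\omega$ and $c=\mathbb P(R\le0)$, then $\mathbb E\Psi(R)\le-\Phi(c)$.*

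*Proof.* We have $\mathbb E\Psi(R)=\tau(1-c)-\int_0^{1-\tau}\mathbb P(R<-t)\,dt$, and $\mathbb P(R<-t)\ge(c-\omega t)^+$. ∎

For a sample $S$ of size $n$, a *fit with tilt $(a,v)$* minimizes (1) minus $a\alpha+\langle v,\beta\rangle$. By coercivity, one exists whenever $|a|<n\min(\tau,1-\tau)$. Writing $r_l$ for its residuals, the optimality conditions are
$$g_l\in\partial\rho_\tau(r_l),\qquad\sum_{l\in S}g_l=-a,\qquad\beta=v+\sum_{l\in S}g_lx_l .\tag{3}$$
In particular, an ordinary fit on a larger sample $S\cup B$, with duals $g$, is a fit on $S$ with tilt $\sum_{j\in B}g_j(1,x_j)$.

**Lemma 2.** *Let $\Delta$ denote differences between two tilted fits on $S$, and put $D=|\Delta a|+\|\Delta v\|$. Then $\Delta g_l\Delta r_l\ge0$ for each $l$, and*
$$\|\Delta\beta\|^2+\sum_{l\in S}\Delta g_l\Delta r_l=\Delta a\,\Delta\alpha+\langle\Delta v,\Delta\beta\rangle.\tag{4}$$
*Also $\|\Delta\beta\|\le D$, and at most $D^2/\epsilon^2+D/\epsilon$ indices have both $|\Delta g_l|\ge\epsilon$ and $|\Delta r_l|\ge\epsilon$.*

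*Proof.* The first claim is monotonicity of $\partial\rho_\tau$. For (4), take differences in the last equation of (3), pair with $\Delta\beta$, and use $\langle x_l,\Delta\beta\rangle=-\Delta r_l-\Delta\alpha$.

If $|\Delta\alpha|\le\|\Delta\beta\|$, the right side of (4) is at most $D\|\Delta\beta\|$. This gives $\|\Delta\beta\|\le D$ and $\sum\Delta g_l\Delta r_l\le D^2$. Otherwise all the $\Delta r_l$ have the same strict sign. The $\Delta g_l$ then have the same weak sign, so $\sum|\Delta g_l|=|\Delta a|$, and (3) again gives $\|\Delta\beta\|\le D$. The count follows in both cases. ∎

### A.2 Proof of Theorem 1(i)

Take $n+1$ observations, and let $r_i$ and $g_i$ be the residuals and duals of a fit on all of them. Let $R_i$ be the residual of observation $i$ under the selected fit on the other $n$. Each $R_i$ is distributed as the test residual. It has density at most $\omega$, and $\mathbb P(R_i\le0)=\mathbb EC$.

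Let $\delta_i(x)=\Delta\alpha+\langle\Delta\beta,x\rangle$ be the full prediction minus the prediction without observation $i$. Then $R_i=r_i+\delta_i(x_i)$, and (4) gives
$$g_i\delta_i(x_i)=\|\Delta\beta\|^2+\sum_{l\ne i}\Delta g_l\Delta r_l\ge0.\tag{5}$$
Because $g_ir_i\ge0$, it follows that $g_iR_i\ge0$.

Put $d_i=g_i-\Psi(R_i)$. We claim that the $k$th largest $d_i$ is at most $\sqrt{2/k}$. Suppose that $d_i\ge\epsilon>0$ on a set $I$ of $k$ indices. Each $i\in I$ has $R_i<0$, and hence $\tau-1+\epsilon\le g_i\le0$ and $r_i=0$.

Let $\bar x$ be the mean of the features in $I$. Their mean squared distance from $\bar x$ is at most one, so some $i\in I$ has $\|x_i-\bar x\|\le1$. For this index put $u=-R_i=-\delta_i(x_i)>0$ and $t=-g_i$. Note that $t+\epsilon\le1$.

For $l\in I\setminus\{i\}$, the residual of $l$ in the fit without $i$ is $\delta_i(x_l)$. When it is negative, the corresponding dual is $\tau-1$. Therefore $\Delta g_l\Delta r_l\ge\epsilon\,\delta_i(x_l)^-$, and (5) yields
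$$\|\Delta\beta\|^2\le tu,\qquad\sum_{l\in I\setminus\{i\}}\delta_i(x_l)^-\le tu/\epsilon .$$
Since $\delta_i$ is affine,
$$u=-\delta_i(\bar x)-\langle\Delta\beta,x_i-\bar x\rangle\le\frac{u+tu/\epsilon}k+\sqrt{tu}\le\frac u{k\epsilon}+\sqrt{tu}.$$
This gives $t\ge u\{1-2/(k\epsilon)\}$. Together with $t\ge0$, it implies
$$\epsilon\le d_i=\min(u,1-\tau)-t\le2/(k\epsilon),$$
which proves the claim.

The duals sum to zero, so
$$-\sum_i\Psi(R_i)=\sum_id_i\le\sum_{k\le n+1}\sqrt{2/k}\le\sqrt{8(n+1)}.$$
Taking expectations and applying Lemma 1 gives $\Phi(\mathbb EC)\le\sqrt{8/(n+1)}$. The lower bound $\tau$ on the slope of $\Phi$ gives the first assertion, and (2) gives the second. ∎

### A.3 Proof of Theorem 1(ii)

Fix $\epsilon\in(0,1)$ and an integer $m$, and let $\eta\in(0,1/2)$. In this proof, $o(1)$ denotes a quantity that vanishes uniformly over the class as $n\to\infty$ and then $\eta\to0$.

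Add a batch $B$ of $m$ new observations to the training sample $S$. Compute a fit on $S\cup B$, with its duals, after a uniformly random permutation. The quadruples $(x_l,y_l,r_l,g_l)$ are then exchangeable. A superscript $0$ marks the selected fit on $S$, and $\delta(x)=\Delta\alpha+\langle\Delta\beta,x\rangle$ is the enlarged prediction minus that prediction. Lemma 2 applies with $D\le2m$. Given $S$, the variables $R_j=r_j+\delta(x_j)$, $j\in B$, are independent test residuals.

*Step 1: a partition with small covariances.* There is a partition of the feature space into at most $N(\eta)$ cells such that the conditional covariance of $x=\psi(Z)$ given its cell has expected operator norm at most $\eta$. We use an energy-increment argument of the kind found in Frieze & Kannan (1999) and Raghavendra & Tan (2012).

Start with one cell. While the expected norm exceeds $\eta$, slice every cell into slabs of width $\eta$ along a top eigenvector of its covariance. Each round lowers the mean squared distance from $x$ to its cell mean by at least $\eta-\eta^2\ge\eta/2$. There are thus at most $2/\eta$ rounds, and each multiplies the number of cells by at most $2/\eta+2$. Write $x_l=\mu_l+\nu_l$, where $\mu_l$ is the population mean of the cell of $x_l$.

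*Step 2: the individual part of a test prediction.* Fix $j\in B$. We show that, with probability $1-o(1)$,
$$\langle\Delta\beta,\nu_j\rangle\ge-g_j^--\epsilon.\tag{6}$$
For $\gamma\in[-1,1]^B$, let $\beta_\gamma$ be the coefficient of the fit on $S$ with tilt
$$\gamma_j(1,\mu_j)+\sum_{l\in B\setminus\{j\}}\gamma_l(1,x_l).$$
By Lemma 2, it is unique, lies within $2m$ of $\beta^0$, and is $2$-Lipschitz in $\gamma$ for the $\ell_1$ norm. It depends on observation $j$ only through its cell. Hence $\mathbb E\langle\beta_\gamma-\beta^0,\nu_j\rangle^2\le4m^2\eta$.

Apply Chebyshev's inequality on a net whose size depends only on $m$ and $\epsilon$. Since $\|\nu_j\|\le2$, this gives $\sup_\gamma|\langle\beta_\gamma-\beta^0,\nu_j\rangle|\le\epsilon/2$ with probability $1-o(1)$. Likewise $\mathbb E\langle\mu_j,\nu_j\rangle^2\le\eta$, so with probability $1-o(1)$,
$$\|\nu_j\|^2=\|x_j\|^2-\|\mu_j\|^2-2\langle\mu_j,\nu_j\rangle\le1+\epsilon/2 .$$

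Now take $\gamma=(g_l)_{l\in B}$. The tilt of the enlarged fit differs from that of $\beta_\gamma$ by $(0,g_j\nu_j)$. By Lemma 2, $\langle\beta^0+\Delta\beta-\beta_\gamma,\nu_j\rangle$ lies between $0$ and $g_j\|\nu_j\|^2$. Combining these bounds proves (6).

*Step 3: the shared part.* Call an index $l$ *active* if $g_l\ge\tau-1+\epsilon$. Active indices have $r_l\ge0$. We show that
$$\mathbb P\{j\text{ is active and }r_j+\delta(\mu_j)<-2\epsilon\}\le\epsilon+o(1).\tag{7}$$
Let $n_j$ be the number of indices of $S\cup B$ in the cell of $j$. Let $I_j$ be the set of active indices $l$ in that cell with $r_l\le r_j$.

Within each cell, at most a fraction $\epsilon$ of the indices $l$ are active and have $|I_l|\le\epsilon n_l$. Indeed, all such indices belong to $I_l$ for the one with the largest residual. Exchangeability therefore gives
$$\mathbb P(j\text{ is active},\ |I_j|\le\epsilon n_j)\le\epsilon,\qquad\mathbb P(n_j\le\sqrt n)\le N(\eta)/\sqrt n .$$

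Let $A$ be the operator norm of the average of $\nu_l\otimes\nu_l$ over the cell of $j$. Conditioning on all cell labels and bounding the fluctuation in Hilbert–Schmidt norm gives $\mathbb EA\le\eta+4\,\mathbb En_j^{-1/2}=o(1)$. At most $4m^2An_j/\epsilon^2$ indices in the cell have $|\langle\Delta\beta,\nu_l\rangle|>\epsilon$. With probability $1-o(1)$, this number is at most $\epsilon n_j/2$.

Suppose that the event in (7) occurs outside these exceptional events. Then at least $\epsilon\sqrt n/2-m$ indices $l\in I_j\cap S$ satisfy
$$r_l^0=r_l+\delta(\mu_j)+\langle\Delta\beta,\nu_l\rangle<-\epsilon .$$
Each has $g_l^0=\tau-1$, and so $|\Delta g_l|\ge\epsilon$ and $|\Delta r_l|\ge\epsilon$. For large $n$ this contradicts the count in Lemma 2, which proves (7).

*Step 4: averaging over the batch.* By (6) and (7), outside an event of probability $\epsilon+o(1)$, either $j$ is inactive or $R_j+3\epsilon\ge-g_j^-$. In both cases $g_j\le\Psi(R_j+3\epsilon)+\epsilon$. Thus
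$$\mathbb E\{g_j-\Psi(R_j+3\epsilon)\}^+\le2\epsilon+o(1).$$

The duals are exchangeable and sum to zero, so $\mathbb Eg_jg_l\le0$ for $j\ne l$. Their average over $B$ therefore has $L^1$ norm at most $m^{-1/2}$. The average of $\Psi(R_j+3\epsilon)$ over $B$ is within $m^{-1/2}$ in $L^1$ of its conditional mean given $S$. By Lemma 1 and the density bound, this conditional mean is at most $-\Phi(C)+3\omega\epsilon$. Hence
$$\tau\,\mathbb E(C-C_+)^+\le\mathbb E\,\Phi(C)^+\le2m^{-1/2}+(2+3\omega)\epsilon+o(1).$$
Since $m$ and $\epsilon$ are arbitrary, Markov's inequality finishes the proof. ∎

### A.4 Proof of Proposition 1

The following form of continuity of convex minimization does not require a unique minimizer.

**Lemma 3.** *Let $\Theta$ be a compact metric space and let $f:\Theta\times\mathbb R^k\to\mathbb R$ be continuous. Suppose that each $f(\theta,\cdot)$ is convex and coercive, and that an open set $U$ contains all pairs $(\theta,z)$ with $z\in\arg\min f(\theta,\cdot)$. Then there is $\zeta>0$ with the following property. If a convex function is within $\zeta$ of $f(\theta,\cdot)$ on the centered ball of radius $1/\zeta$, then each of its minimizers $z$ satisfies $(\theta,z)\in U$.*

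*Proof.* Otherwise there are $\theta_i\to\theta$ and convex functions $f_i\to f(\theta,\cdot)$ locally uniformly, with minimizers $z_i$ such that $(\theta_i,z_i)\notin U$. The set $W=\arg\min f(\theta,\cdot)$ is compact, so eventually $\operatorname{dist}(z_i,W)>r$ for some $r>0$. Fix $z_0\in W$, and choose $z_i'$ on the segment $[z_0,z_i]$ at distance $r$ from $W$. Convexity gives $f_i(z_i')\le f_i(z_0)$. Any limit point of $z_i'$ then belongs to $W$, a contradiction. ∎

*Proof of Proposition 1.* Let $\Gamma$ be the Gram matrix of $\xi_1,\dots,\xi_n$. The singular values of an $n\times p$ standard Gaussian matrix lie in $\sqrt p\pm(\sqrt n+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Normalizing the rows shows that $\eta_n=\|\Gamma-I_n\|_{\rm op}\to0$ in probability.

Index locations and nuisance sizes by observation. The least value of $\|v\|^2$ that produces nuisance predictions $u_1,\dots,u_n$ lies between $(1+\eta_n)^{-1}$ and $(1-\eta_n)^{-1}$ times $\sum_iu_i^2/s_i$. After minimizing over $v$, the objective (1) is therefore $\lambda\|b\|^2/2$ plus a term within the same factors of
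$$\sum_ie_{s_i}(y_i-\alpha-w_i^\top b).$$
The summands are continuous in $(\lambda,\tau,\alpha,b)$ and locally dominated by $|y_i|$ plus a constant. By the uniform law of large numbers, the profiled objective divided by $n$ converges to $\mathcal L$ in probability, uniformly on compact sets. The affine spanning condition makes $\mathcal L$ coercive, so Lemma 3 proves (i).

Comparison with the zero fit gives $\lambda\|\widehat\beta\|^2\le2\|y\|_1$. Thus $\mathbb E_*(\xi_*^\top\widehat v)^2=\|\widehat v\|^2/p=O_{\mathbb P}(n/p)$ uniformly on $\Theta$. The functions $F_j$ are Lipschitz, which proves (ii).

An interpolating fit satisfies
$$\|\widehat v\|^2\ge(1+\eta_n)^{-1}\sum_i\frac{(y_i-\widehat\alpha-w_i^\top\widehat b)^2}{s_i}\ge n\Big\{\sum_j\frac{\pi_jV_j}{s_j}-o_{\mathbb P}(1)\Big\}.$$
Applying $\lambda\|\widehat\beta\|^2\le2\|y\|_1$ at $\lambda=\bar\lambda_c(\tau)$ proves (iii). ∎

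Call $\sum_j\pi_jF_j(\alpha+w_j^\top b)$ the *limiting coverage*. To prove that a continuous $c$ is attainable, it now suffices to find, for each $\epsilon$, a mixture in the class whose limiting coverage is within $\epsilon$ of $c$ at all minimizers of $\mathcal L$.

Indeed, the boundary requirement can then be met by adding a copy of one component, with a small weight and a smaller nuisance size $s$. Because $0\le e_s\le\rho_\tau$, Lemma 3 lets us fix the weight so that the error stays below $2\epsilon$ for every such $s$. Taking $s$ small then makes the bound in Proposition 1(iii) as small as required.

For a response distribution $F$, write
$$\ell_s(m)=\mathbb E\,e_s(Y-m),\qquad G_s(m)=-\ell_s'(m)=\mathbb E\,\big[\lambda(Y-m)/s\big]_{\tau-1}^{\tau},$$
where $[\cdot]_{\tau-1}^\tau$ denotes clipping to $[\tau-1,\tau]$. The function $G_s$ is nonincreasing. Its derivative is negative wherever the clipping is inactive with positive probability. We also use the bound $0\le\rho_\tau-e_s\le s/(2\lambda)$.

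### A.5 Proofs of Theorem 2 and Corollary 1

Necessity in both parts follows from Theorem 1. For sufficiency, put $h=\kappa^2/\lambda$ and $G=G_{\kappa^2}$.

*Part (i).* The function $C_+(\cdot,\tau)$ is continuous and strictly increasing, with limit $\tau$ at zero. Each $c\in(\tau,C_+(\omega,\tau)]$ therefore equals $C_+(L'h,\tau)$ for some $L'\in(0,L]$.

Use one component with $d=0$ and $s=\kappa^2$. Give the response density $L'$ on
$$[-c/L',0]\cup[h,\,h+(1-c)/L'].$$
Then
$$G(0)=\tau(1-c)-\int_0^{1-\tau}(c-L'ht)^+dt=0,\qquad G'(0)<0.$$
The unique minimizer is $\alpha=0$, and its limiting coverage is $c$. Reflection handles $c<\tau$, and approximation handles $c=\tau$.

*Part (ii), Step 1: predictions with the required coverage.* Let $F$ have density $L$ on three intervals of masses $\omega$, $1-2\omega$, and $\omega$, separated by gaps of length $h$. The two outer intervals have length $h$. For $\tau\in[\omega,1-\omega]$, direct integration gives
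$$G(t)=\begin{cases}\tau+\omega(1-\tau)^2/2-F(t)=C_+-F(t),&t\text{ the right end of an outer interval},\\ \tau-\omega\tau^2/2-F(t)=C_--F(t),&t\text{ the left end of an outer interval}.\end{cases}$$

At the right ends, $F$ takes the values $\omega$ and $1$, which bracket $C_+$. Some distribution on these two points therefore has $\mathbb EG(t)=0$ and $\mathbb EF(t)=C_+$. At the left ends, $F$ takes the values $0$ and $1-\omega$, which bracket $C_-$, and the same conclusion holds with $C_-$. Mixing the two gives, for each $k$, a random endpoint $t_k$ such that
$$\mathbb EG(t_k)=0\ \text{ at the level }\tau_k,\qquad\mathbb EF(t_k)=c_k .\tag{8}$$

Take $t_1,\dots,t_K$ independent and put $t_0=0$. For each possible value of this vector, create a component weighted by its probability. Give it response distribution $F$, nuisance size $\kappa^2$, and location $w=(t_k-t_{k-1})_{k\le K}$. Let $\mathcal L_1(\alpha,b)$ be the objective of these components. If $b^{(k)}$ has ones in its first $k$ coordinates and zeros elsewhere, then $w^\top b^{(k)}=t_k$.

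*Step 2: rare components that identify the level.* Choose $0<\theta_1<\tau_1<\theta_2<\dots<\theta_K<\tau_K$, and let $B_l$ be Bernoulli with $\mathbb P(B_l=0)=\theta_l$. For large $A$ and each $l\le K$, add a component with weight $A^{-1/2}$, nuisance size $\kappa^2$, and location $A$ times the $l$th coordinate vector. Its response is $AB_l+Y'$, with $Y'\sim F$ independent of $B_l$. This response has density at most $L$.

In the coordinates $b'=b+\alpha\mathbf 1_K/A$, uniformly in $(\alpha,b')$,
$$\mathcal L=\mathcal L_1(\alpha,\,b'-\alpha\mathbf 1_K/A)+A^{1/2}\sum_l\mathbb E\rho_\tau(B_l-b_l')+O(A^{-1/2}),$$
and only the first term depends on $\alpha$. At the level $\tau_k$, the sum has the unique minimizer $b^{(k)}$. Minimize over $\alpha$, divide by $A^{1/2}$, and apply Lemma 3. It follows that $b'\to b^{(k)}$ at all minimizers as $A\to\infty$.

Given $b'$, the intercept minimizes the first term, which converges locally uniformly to $\mathcal L_1(\cdot,b^{(k)})$. By (8), and because $G'<0$ at the four endpoints, this function has the unique minimizer zero. Thus $\alpha\to0$, and the limiting coverage tends to $c_k$.

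Finally, fix $A$ and reduce all nuisance sizes slightly, as Lemma 3 permits. Multiplying all locations by a small constant leaves the minimizing predictions unchanged and brings the feature norms below $\kappa$. ∎

*Proof of Corollary 1.* Sufficiency is the second display of Theorem 1(i). For necessity, assume by reflection that $\tau\le1/2$. At $\lambda_\epsilon$ we have $\omega=2\epsilon/(1-\tau)^2$, which is at most $2\tau/(1-\tau^2)$ when $\epsilon\le\tau/3$. Hence $C_+=\tau+\epsilon$ there. A smaller penalty strictly increases $C_+$, and Theorem 2(i) applies. ∎

### A.6 Proof of Theorem 3

Translate the response so that $\mu=0$. If $F$ is symmetric, the map $y\mapsto-y$ preserves the distribution of the sample. It turns a fit at level $\tau$ with coverage $C$ into a fit at level $1-\tau$ with coverage $1-C$. This proves necessity in (i).

For sufficiency, all components will have response distribution $F$. Let $\mathcal V$ be the set of continuous functions $H$ on $\Theta$ with the following property: for each $\epsilon>0$, some mixture and some point $w$ satisfy
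$$|\alpha+w^\top b-H(\lambda,\tau)|<\epsilon$$
at every $(\lambda,\tau)\in\Theta$ and every minimizer of $\mathcal L$. This set is closed under uniform limits.

*Step 1: $\mathcal V$ is a linear space.* As $M\to\infty$, we have $MG_M(m)\to-\lambda m$, and hence
$$M\{\ell_M(m)-\ell_M(0)\}\longrightarrow\lambda m^2/2,\tag{9}$$
uniformly on $\Theta$ and for bounded $m$. A single component with a large nuisance size shows that $0\in\mathcal V$.

Two mixtures can be joined by placing their locations at $(w_j,0,0)$ and $(0,w_j',1)$. The objective then splits into the two original problems, with independent intercepts. An affine combination of two points yields the same affine combination of their predictions. Thus $\mathcal V$ is an affine space containing zero.

*Step 2: a nonlinear operation.* We show that
$$H\in\mathcal V,\ s>0\quad\Longrightarrow\quad\lambda^{-1}G_s(H)\in\mathcal V.\tag{10}$$
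Fix $t>0$. By joining mixtures, obtain one with points $w_H$ and $w_0$ whose predictions are strictly within $\eta$ of $H$ and of $0$. Append a coordinate, equal to zero at all existing locations, and add two components:

- one at $(w_H,1)$, with weight $\gamma$ and nuisance size $s$;
- one at $(w_0,1)$, with weight $\gamma tM$ and nuisance size $M$.

The prediction $m$ at $(w_0,1)$ is a free parameter. With $u=(w_H-w_0)^\top b$, the new terms in the objective are
$$\gamma\{\ell_s(u+m)+tM\ell_M(m)\}.$$

For fixed $M$, their minimum over $m$ tends to zero locally uniformly as $\gamma\to0$. By Lemma 3, a small enough $\gamma$ keeps $|u-H|<2\eta$ at all minimizers. Given $u$, the value $m$ minimizes the expression in braces. By (9), as $\eta\to0$ and $M\to\infty$, this expression converges, up to a constant, to $\ell_s(H+m)+t\lambda m^2/2$.

Another application of Lemma 3 shows that $\mathcal V$ contains the unique minimizer $m_t$ of the limit. It solves $t\lambda m_t=G_s(H+m_t)$. Since $|m_t|\le1/(t\lambda)$ and $G_s$ is Lipschitz, $tm_t\to\lambda^{-1}G_s(H)$ uniformly as $t\to\infty$. This proves (10).

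Because $F$ has a bounded density, $G_s(m)\to\tau-F(m)$ uniformly as $s\to0$. Put $\tau_0=F(0)$ and $\sigma=F-\tau_0$. Applying (10) to $0$ and to $aH$ gives
$$\lambda^{-1}(\tau-\tau_0)\in\mathcal V,\qquad\lambda^{-1}\sigma(aH)\in\mathcal V\quad(H\in\mathcal V,\ a\in\mathbb R).\tag{11}$$

*Step 3: density of dilations.* Let $\varphi$ be bounded and Lipschitz on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi\not\equiv0$. We claim that the functions $\varphi(a\,\cdot)$, $a>0$, span a dense subspace of the continuous functions on $[0,R]$ that vanish at zero. As in Cybenko (1989), we argue by duality.

Suppose that a finite signed measure $\nu$ on $(0,R]$ annihilates every dilation. Multiply by $a^{-z-1}$ and integrate over $a$. For $0<\operatorname{Re}z<1$, Fubini's theorem gives
$$\Big(\int_0^\infty\varphi(a)a^{-z-1}da\Big)\Big(\int u^z\,d\nu(u)\Big)=0 .$$
The first factor is analytic in the strip. It is not identically zero, by uniqueness of the Fourier transform on the line $\operatorname{Re}z=1/2$. The second factor is analytic on $\operatorname{Re}z>0$, so it vanishes throughout that half-plane. Taking $z=1,2,\dots$ and using the Weierstrass theorem gives $\nu=0$. The Hahn–Banach theorem proves the claim.

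*Step 4: identifying $\mathcal V$.* The odd part of $\sigma$ is nonzero. Its even part is nonzero exactly when $F$ is asymmetric. By (11) and Step 3, $\lambda^{-1}\varphi(H)\in\mathcal V$ for all $H\in\mathcal V$ and all odd continuous $\varphi$. For asymmetric $F$, the same holds for all continuous $\varphi$ with $\varphi(0)=0$.

Taking $\varphi$ to be the identity shows that $\mathcal V$ is closed under multiplication by $1/\lambda$. By the Weierstrass theorem, it is closed under multiplication by any continuous function $\chi(\lambda)$. It thus contains $\tau-\tau_0$ and every product $\chi(\lambda)\varphi(\tau-\tau_0)$, with $\varphi$ as above. Taking the closed span of these products gives two conclusions.

- For symmetric $F$, the space $\mathcal V$ contains every continuous $H$ with $H(\lambda,1-\tau)=-H(\lambda,\tau)$.
- For asymmetric $F$, it contains every continuous $H$ that vanishes on $\Theta\cap\{\tau=\tau_0\}$.

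Under the hypothesis of (ii), $F$ is asymmetric, and we can remove the last restriction. Assume that $\tau_0\in[\tau_L,1-\tau_L]$, since otherwise it is vacuous. Let $Y_+$ and $Y_-$ be distributed as the two halves. For $h>0$,
$$\mathbb E\,[Y/h]_{\tau_0-1}^{\tau_0}=\frac{\tau_0(1-\tau_0)}h\Big\{\mathbb E\min\Big(\frac{Y_+}{\tau_0},h\Big)-\mathbb E\min\Big(\frac{Y_-}{1-\tau_0},h\Big)\Big\}.$$
The two rescaled halves have different distributions, so this is nonzero for some $h$. For each $\lambda_0$, the function $\lambda^{-1}G_{h\lambda_0}(0)\in\mathcal V$ is then nonzero at $(\lambda_0,\tau_0)$. A partition of unity in $\lambda$ yields $H_1\in\mathcal V$ with $H_1(\cdot,\tau_0)=1$. For any continuous $H$, the function $H-H(\cdot,\tau_0)H_1$ vanishes at $\tau_0$. Hence $H\in\mathcal V$.

*Step 5: transferring the prediction to most of the population.* In either case of the theorem, $H=F^{-1}\circ c$ is continuous and belongs to $\mathcal V$. Choose a mixture and a point $w$ that approximate it within $\epsilon$. Add a component at $w$ with nuisance size $M$ and a fraction $1-\epsilon$ of the total weight.

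Since $0\le\ell_M(m)\le\lambda\,\mathbb E(Y-m)^2/(2M)$, Lemma 3 shows that the prediction at $w$ remains within $\epsilon$ of $H$ for large $M$. The limiting coverage is then within $(1+\|F'\|_\infty)\epsilon$ of $c$. The reduction in Section A.4 gives attainability. ∎

### A.7 Proof of Proposition 2

Put $w(z)=e^{-\|z\|^2/2}$. The kernel equals
$$w(z)w(z')+w(z)w(z')(e^{z^\top z'}-1),$$
and the second term is a positive semidefinite kernel. On sphere $j$, the features therefore consist of the scalar location $w_j=e^{-\varrho_j^2/2}$ and a nuisance vector of squared norm $s_j=1-e^{-\varrho_j^2}$.

The nuisance vectors of two observations with directions $\xi$ and $\xi'$ have inner product $O(|\xi^\top\xi'|)$. Their normalized Gram matrix thus has expected squared Frobenius distance $O(n^2/p)$ from the identity. By the optimality conditions, $\widehat v$ is a combination of the training nuisance vectors with coefficients at most $1/\lambda$ in absolute value. Its contribution to a test prediction has expected absolute value $O(n/\sqrt p)$. Both quantities vanish, so the proof of Proposition 1(i) applies.

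The set of minimizers of $\mathcal L$ is compact. By this and by reflection, it suffices to show that $m_3>0$ at every minimizer for the level $\tau$, where $m_j=\alpha+w_jb$.

For $j=2,3$ we have $\lambda/s_j\le\tau$, so the clipping is inactive at $m=0$. Hence $G_{s_j}(m)$ has the sign of $-m$. For $j=1$, the inequalities $\lambda/s_1>\tau$ and $\tau<1/2$ give $G_{s_1}(0)<0$.

Stationarity makes the vector $(\pi_jG_{s_j}(m_j))_{j\le3}$ orthogonal to $(1,1,1)$ and to $(w_1,w_2,w_3)$. Because $w_1>w_2>w_3$, it is a multiple of a vector with signs $(+,-,+)$.

Suppose that $m_3\le0$. The multiple is then nonnegative, so $m_2\ge0$ and $G_{s_1}(m_1)\ge0$. The prediction is affine in the location, so $m_1\ge m_2\ge0$. This gives $G_{s_1}(m_1)\le G_{s_1}(0)<0$, a contradiction. ∎
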